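\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}[1]{\|#1\|_F}
\newcommand{\rc}[1]{\|#1\|_{\mathrm{rc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\tV}{\widetilde V}
\newcommand{\tN}{\widetilde N}

\title{Global convergence and exact recovery of parameterized\\ Douglas--Rachford splitting for matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parameterized Douglas--Rachford method with a hard rank constraint for completing an incoherent $n\times n$ matrix of rank $r$ from entries observed with probability $p$. The existing theory of this method yields critical points, for step-sizes below $0.23$. We prove that the unmodified iteration solves the problem globally. For each parameter $\alpha\in(1,2)$ and step-sizes up to nearly $\sqrt{n/p}$, it converges linearly from every starting point to the unique global minimizer of its regularized objective. With infinite step-size and $\alpha<3/2$, it recovers the matrix exactly from every starting point, given $O(\kappa^2\mu rn\log^2n)$ entries. Here $\kappa$ is the condition number and $\mu$ is the incoherence, and the count is optimal for the method up to logarithms. With infinite step-size and the zero start, we obtain exact recovery at a sharp linear rate for each $\alpha\in(1,2)$, and for the classical Douglas--Rachford method under denser sampling.
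\end{abstract}

\noindent\textbf{Key words.} Douglas--Rachford splitting; nonconvex optimization; low rank matrix completion; global convergence; exact recovery

\smallskip
\noindent\textbf{AMS subject classifications.} 90C26, 15A83, 65K05

\section{Introduction}

Douglas--Rachford (DR) splitting goes back to \cite{DR}, and Lions and Mercier \cite{LM} made it a general method for minimizing a sum $f+g$ of convex functions. Arag\'on Artacho and Campoy \cite{AC} and Wang and Wang \cite{WW} replaced the factor $2$ in its reflections by a parameter. Bian and Zhang \cite{BZ} carried this idea to nonconvex problems. Their parameterized Douglas--Rachford (PDR) method is
\begin{equation}\label{pdr}
u^t\in\operatorname{prox}_{\gamma f}(x^t),\qquad
v^t\in\operatorname{prox}_{\gamma g}(\alpha u^t-x^t),\qquad
x^{t+1}=x^t+v^t-u^t .
\end{equation}
For $\alpha\in(3/2,2]$ and small $\gamma$, they showed that its cluster points give critical points of $f+g+\frac{2-\alpha}{2\gamma}\|\cdot\|^2$.

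Their main application is the completion of a matrix $M$ of rank $r$ from its entries on a set $\Omega$. There $f(X)=\frac12\F{P_\Omega(X-M)}^2$, and $g$ is the indicator function of the matrices of rank at most $r$. The theory requires $\gamma<\gamma_0=\sqrt{(1+\alpha)/(4-\alpha)}-1<0.23$. However, the fastest experiments in \cite{BZ} start with $\gamma=10^6\gamma_0$, and they find $M$ itself, in far fewer iterations than DR.

The general theory of nonconvex DR splitting does not explain this behavior. The merit function arguments of Li and Pong \cite{LP} and Themelis and Patrinos \cite{TP} need small steps and give stationarity. Hesse, Luke and Neumann \cite{HLN} proved local convergence under a sparsity constraint. Grussler and Giselsson \cite{GG} proved local convergence under a rank constraint when a convex relaxation is exact; see \cite{ACO} for related work on dual ascent.

Much is known about other methods for matrix completion. Of order $\mu rn\log n$ random entries are necessary \cite{CT}, and convex programming succeeds near this limit \cite{CR,Gr,Ch}. Gradient descent and singular value projection have been analyzed from prescribed starting points by leave-one-out arguments \cite{MWCC,DC}. Recently, Cai, Lu and You \cite{CLY} reached the limit up to a logarithm with a multiscale initialization, and Hariri \cite{Ha} attained it with a continuation algorithm. For arbitrary starting points, the known nonconvex guarantees rest on the landscape of a factorized objective \cite{GLM,GJZ,CL}. They use a penalty that enforces incoherence and a mechanism for escaping saddle points, and their sample sizes are at least quadratic in $r$. Balcan, Liang, Woodruff and Zhang \cite{BLWZ} proved strong duality for the rank constrained problem of least Frobenius norm, at a sample size linear in $r$. They recover $M$ from the convex bidual.

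In this paper we prove that \eqref{pdr} itself solves the problem. Let the entries be observed independently with probability $p\le1/4$. The following statements hold with high probability.

\begin{itemize}
\item[1.] Let $1<\alpha<2$ and $np\ge C_\alpha(1+\gamma p)^2\kappa^2\mu^2r^2\log^5n$. From \emph{every} starting point, PDR converges linearly to the unique \emph{global} minimizer of the regularized problem (Theorem~\ref{thmA}).
\item[2.] Let $1<\alpha<3/2$, $\gamma=\infty$ and $np\ge C_\alpha\kappa^2\mu r\log^2n$. From \emph{every} starting point, PDR converges to $M$ (Theorem~\ref{thmB}). The factor $\kappa^2\mu r$ is necessary for this method (Proposition~\ref{lower}).
\item[3.] Let $1<\alpha<2$, $\gamma=\infty$ and $np\ge C_\alpha\kappa^2\mu^2r^2\log^5n$. From the origin, PDR converges linearly to $M$, and its error follows an explicit scalar recursion (Theorem~\ref{thmC}). The same holds for DR when $np^{11}\ge C\kappa^2\mu^2r^2\log^5n$. For fixed $p$ and large $n$, the rate of DR is $\sqrt{1-p}$, while the best $\alpha$ gives $1-\sqrt p$.
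\end{itemize}

To our knowledge, these are the first recovery guarantees for a rank constrained method of DR type in matrix completion. The second also appears to be the first guarantee for a rank constrained method that holds from every starting point at a sample size linear in $r$. We do not improve the sample bound of \cite{Ha} for algorithms that choose their own initialization.

The proofs are deterministic once four properties of $\Omega$ are known. A truncated singular value decomposition splits each row and each column orthogonally, and PDR recombines the two parts without increasing their joint length. Hence the method controls the row and column norms of its own iterates. This fact takes the place of incoherence penalties and leave-one-out sequences. The same orthogonality leads to a merit function that has no small step-size restriction.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} states the algorithm and proves the three theorems. Section~\ref{sec4} applies them to random sampling and compares the rate with the experiments of \cite{BZ}. Section~\ref{sec5} lists what remains open.

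\section{Notation and preliminaries}\label{sec2}

Let $n\ge3$ and $\ell=\log n$. For $A\in\mathbb R^{n\times n}$, we write $\|A\|$ for the spectral norm, $\F A$ for the Frobenius norm, and $\rc A$ for the largest Euclidean norm of a row or column. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $M=L\Sigma R^T$ be a compact singular value decomposition of the unknown matrix, which has rank $r$. Since the algorithm commutes with scaling, we normalize $\sigma_r(M)=1$ and put $\kappa=\|M\|$. Let $\mu\ge1$ be such that all rows of $L$ and $R$ have norm at most $\sqrt{\mu r/n}$. We use the orthogonal projectors $P=P_\Omega$, which sets the entries outside $\Omega$ to zero, and
\[
P_LA=LL^TA,\qquad P_TA=LL^TA+ARR^T-LL^TARR^T .
\]
Their complements are $P^\perp$, $P_L^\perp$ and $P_T^\perp$. The range of $P_T$ is denoted by $T$. Let $\mathcal C_r$ be the set of matrices of rank at most $r$, and let $H(Z)$ be the set of points of $\mathcal C_r$ nearest to $Z$ in the Frobenius norm.

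\begin{definition}[normal matrices at a point]
Let $V\in\mathcal C_r$ and $\eta>0$. A matrix $N$ is \emph{$\eta$-normal at $V$} if $V^TN=0$, $NV^T=0$ and $\|N\|\le\eta\,\sigma_r(V)$.
\end{definition}

By the Eckart--Young theorem, $V\in H(Z)$ if and only if $Z-V$ is $1$-normal at $V$.

\begin{lemma}\label{geo}
Let $N$ be $\eta$-normal at $V\in\mathcal C_r$, let $a\in\mathbb R$, and put $E=V-aM$.
\begin{itemize}
\item[(i)] $2|\ip NB|\le\eta\F{B-V}^2$ for all $B\in\mathcal C_r$.
\item[(ii)] $\ip{P_L^\perp N}E=0$, $\ \F{P_LN}\le\eta\F{P_L^\perp E}$, and $\F{P_TN}\le2\eta\F E$.
\item[(iii)] If $\|P_L^\perp V\|\le\eta\,\sigma_r(V)$, then $\F{P_T^\perp V}\le\eta\F E$.
\item[(iv)] If $a>0$, then every matrix $B$ satisfies
\[
|\ip B{P_T^\perp E}|\le\frac{\|B\|}{2a}\F E^2,\qquad
|\ip BE|\le\F{P_TB}\F E+\frac{\|B\|}{2a}\F E^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $V\in H(V\pm N/\eta)$, we have $\F{V-B\pm N/\eta}^2\ge\F{N/\eta}^2$. Expand the square.

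(ii) The identity follows from $P_L^\perp M=0$ and $NV^T=0$. If $\sigma_r(V)=0$, then $N=0$. Otherwise, let the columns of $\hat L$ be an orthonormal basis of the range of $V$. Then
\[
\F{L^TN}\le\|N\|\F{L^T(I-\hat L\hat L^T)}=\|N\|\F{(I-LL^T)\hat L}\le\eta\F{P_L^\perp V},
\]
where the equality holds because both Frobenius norms have square $r-\F{L^T\hat L}^2$. Note that $P_L^\perp V=P_L^\perp E$. Transposing gives $\F{NR}\le\eta\F E$, and the last bound follows.

(iii) Write $P_T^\perp V=(P_L^\perp V)\,V^\dagger\,E(I-RR^T)$.

(iv) The matrix $P_T^\perp B$ is $(\|B\|/a)$-normal at $aM$. Apply (i) there.
\end{proof}

\section{The splitting algorithm and its global convergence}\label{sec3}

For matrix completion, \eqref{pdr} becomes Algorithm 1, which is Method 2 of \cite[Section 4.3]{BZ}. We allow $\gamma=\infty$. In that case $U^t$ is the projection of $X^t$ onto the matrices that agree with the data. All results hold for every choice of $V^t$ when $H$ is multivalued.

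\begin{quote}
\textbf{Algorithm 1} (PDR splitting for matrix completion).

\textbf{Step 0.} Fix $\alpha\in(1,2]$, $\gamma\in(0,\infty]$ and $X^0$. Put $s=\gamma/(1+\gamma)$, with $s=1$ if $\gamma=\infty$.

\textbf{Step 1.} For $t=0,1,\dots$, compute
\[
U^t=X^t+sP(M-X^t),\quad V^t\in H(\alpha U^t-X^t),\quad X^{t+1}=X^t+V^t-U^t .
\]
\end{quote}

With the convention $V^{-1}=0$, we put
\[
\beta=\alpha-1,\quad\theta=2-\alpha,\quad Z^t=\alpha U^t-X^t,\quad N^t=Z^t-V^t,\quad Y^t=Z^t-\beta V^{t-1}.
\]
Outside $\Omega$ we have $Z^t=\beta X^t$ and $X^{t+1}=V^t$. On $\Omega$ we have $Z^t-\beta M=(\beta-\alpha s)(X^t-M)$ and $X^{t+1}=V^t+s(X^t-M)$. Eliminating $X^t$ gives
\begin{equation}\label{recZ}
Z^{t+1}=sP(M+N^t)+\beta(I-sP)V^t,
\end{equation}
or equivalently
\begin{equation}\label{recY}
Y^{t+1}=sP(M+Y^t+\beta V^{t-1}-\alpha V^t).
\end{equation}
In particular, $Y^t$ is supported on $\Omega$ for $t\ge1$.

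\begin{assumption}\label{ass}
For some $p\in(0,1/4]$ and a fixed absolute constant $C_0\ge1$:
\begin{itemize}
\item[(a1)] $\F{P_T(P-p)A}\le\delta p\F A$ for all $A\in T$, where $\delta:=C_0\sqrt{\mu r\ell/(np)}\le1/4$;
\item[(a2)] the $0$--$1$ matrix $G$ of $\Omega$ satisfies $\|G-p\mathbf 1\mathbf 1^T\|\le C_0\sqrt{np}$;
\item[(a3)] $|\Omega\cap(I\times J)|\le C_0\big(p|I||J|+\ell\max\{|I|,|J|\}\big)$ for all index sets $I,J$;
\item[(a4)] some $D$ satisfies $PD=D$, $P_TD=M$ and $\|D-M\|\le C_0\kappa\ell\sqrt{\mu r/(np)}$.
\end{itemize}
\end{assumption}

\begin{remark}
Section~\ref{sec4} verifies these conditions for random $\Omega$. Condition (a4) asks for the dual certificate of \cite{BLWZ} with a smaller normal part, and only Theorem~\ref{thmB} uses it. We assume no restricted isometry property on $\mathcal C_r$; that property fails as soon as one entry is missing.
\end{remark}

We abbreviate
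\[
\Delta=\frac{\kappa\mu r\,\ell^{5/2}}{\sqrt{np}},\qquad W=p^{-1}PM-M,\qquad \mathcal K=(P-p)P_L(P-p).
\]
The next lemma uses two standard devices, the Schur product estimate of \cite{BJ,CL} and a dyadic decomposition as in \cite{FO}.

\begin{lemma}\label{samp}
Condition (a1) implies $\F{P_TPB}\le\sqrt{5p/4}\,\F B$ for all $B$. Under (a1)--(a3), the following also hold for all $B$ and all $Y=PY$:
\begin{gather}
\delta+\|W\|+\ell\F{P_TW}+\ell^{5/2}\sqrt{\mu r}\,\big(\rc M+p^{-1}\rc{PM}\big)\le C\Delta,\label{s1}\\
\|\mathcal KB\|\le Cp\sqrt{\mu r}\,\rc B,\qquad
\|(P-p)P_TY\|\le Cp\big(\sqrt{\mu r}\,\rc Y+\Delta\|Y\|/\kappa\big),\label{s2}\\
\|Y\|\le C\sqrt p\,\F Y+C\ell^{3/2}\rc Y .\label{s3}
\end{gather}
\end{lemma}

\begin{proof}
The first claim holds because $P_TPP_T$ has norm at most $5p/4$. The operators $P$ and $P_L$ act column by column. Hence $P_LP$ and $PP_L$ multiply the norm of each column by at most $\sqrt{5p/4}$, and the analogous statement holds for rows. In particular, $\rc{PM}\le C\sqrt p\,\rc M\le C\kappa\sqrt{p\mu r/n}$.

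Let $A,A'\in\mathbb R^{n\times r}$ have columns $A_k,A'_k$, and let their rows have norms at most $h$ and $h'$ respectively. For unit vectors $x,y$, condition (a2) and the Cauchy--Schwarz inequality give
\[
x^T\big[(P-p)(AA'^T)\big]y=\sum_k(x\circ A_k)^T(G-p\mathbf 1\mathbf 1^T)(y\circ A'_k)\le C_0\sqrt{np}\,hh' ,
\]
where $\circ$ is the entrywise product. Therefore $\|(P-p)P_LB\|$ is at most $C_0\sqrt{p\mu r}$ times the largest column norm of $P_LB$, and the same holds for $BRR^T$ and its rows. Also $\|(P-p)(LSR^T)\|\le C_0p\Delta\|S\|/\kappa$ for every $S\in\mathbb R^{r\times r}$. These bounds give \eqref{s2} and $\|W\|\le C\Delta$. Together with $\F{P_TW}\le\delta\kappa\sqrt r$, they give \eqref{s1}.

For \eqref{s3}, take unit vectors $x,y$. Deleting their entries of modulus below $1/n$ changes $x^TYy$ by at most $2\|Y\|/\sqrt n\le2\rc Y$. Split the remaining indices of each vector into $O(\ell)$ classes, on each of which the moduli differ by at most a factor $2$. By (a3), a pair of classes $I,J$ contributes at most
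\[
4\|x_I\|\|y_J\|\sqrt{\frac{|\Omega\cap(I\times J)|}{|I||J|}}\,\F{Y_{IJ}}
\le C\|x_I\|\|y_J\|\big(\sqrt p\,\F{Y_{IJ}}+\sqrt\ell\,\rc Y\big),
\]
because $\F{Y_{IJ}}^2\le\min\{|I|,|J|\}\rc Y^2$. Summing over $I,J$ with the Cauchy--Schwarz inequality proves \eqref{s3}.
\end{proof}

The following two lemmas hold for every $\Omega$.

\begin{lemma}\label{energy}
Let $\tZ=\tV+\tN$ and $\tZ^+=sP\tN+\beta(I-sP)\tV$. For any inner product $\ip\cdot\cdot_\diamond$ in which $P$ is an orthogonal projector,
\[
\|\tZ\|_\diamond^2-\|\tZ^+\|_\diamond^2\ge(1-\beta^2)\|\tV\|_\diamond^2+s\beta^2\|P\tV\|_\diamond^2+(1-s)\|P\tN\|_\diamond^2+\|P^\perp\tN\|_\diamond^2+2\ip\tN\tV_\diamond .
\]
\end{lemma}

\begin{proof}
Convexity gives $\|P\tZ^+\|_\diamond^2\le s\|P\tN\|_\diamond^2+(1-s)\beta^2\|P\tV\|_\diamond^2$. Moreover $P^\perp\tZ^+=\beta P^\perp\tV$. It remains to expand $\|\tV+\tN\|_\diamond^2$.
\end{proof}

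Lemma~\ref{energy} applies to the difference of any two solutions of \eqref{recZ} with $Z=V+N$, whether or not $N$ is normal at $V$. Note that $1-\beta^2\ge\theta$.

\begin{lemma}\label{rows}
The iterates satisfy $\rc{V^t},\rc{N^t}\le\rc{Z^t}$ and
\begin{equation}\label{rcb}
\rc{Z^{t+1}}\le\max\{\sqrt s,\beta\}\rc{Z^t}+s\rc{PM}.
\end{equation}
Further, let $a_t,b_t$ be scalars with $a_t=\beta a_{t-1}+b_t$. Put $\epsilon_t=\|Y^t-b_tM\|$, $u_t=\|P_L^\perp Z^t\|$ and $u_{-1}=0$. Then
\begin{equation}\label{fast}
\begin{gathered}
\max\{\|N^t\|,\|P_L^\perp V^t\|\}\le u_t\le\beta u_{t-1}+\epsilon_t,\\
\|V^t-a_tM\|\le\beta\|V^{t-1}-a_{t-1}M\|+\epsilon_t+u_t .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $z=v+w$ be a column of $Z^t=V^t+N^t$. Then $v\perp w$. By \eqref{recZ} and entrywise convexity, the same column of $Z^{t+1}-sPM$ has squared norm at most $s\|w\|^2+\beta^2\|v\|^2\le\max\{s,\beta^2\}\|z\|^2$. Rows are treated in the same way.

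Since $P_LZ^t\in\mathcal C_r$, we have $\|N^t\|=\sigma_{r+1}(Z^t)\le u_t$. Since $V^t$ equals $Z^t$ times an orthogonal projection matrix, we have $\|P_L^\perp V^t\|\le u_t$. The other two bounds follow from $V^t+N^t=Z^t=\beta V^{t-1}+Y^t$.
\end{proof}

For $\alpha<2$, let $\nu=\theta^2/4$. Our merit function is the quadratic form associated with
\begin{subequations}
\begin{align}
\mathcal M(A,B)&=\ip AB-(1-\nu)\Big[\frac{\ip{P_LPA}{P_LPB}}p+\frac{\ip{P_LP^\perp A}{P_LP^\perp B}}{1-p}\Big]\label{m1}\\
&=\ip{\nu P_LA+P_L^\perp A}B-\frac{1-\nu}{p(1-p)}\ip{\mathcal KA}B .\label{m2}
\end{align}
\end{subequations}
The second form follows on substituting $P=p+(P-p)$. By \eqref{m1} and (a1),
\begin{equation}\label{m3}
(\nu-\delta)\F A^2\le\mathcal M(A,A)\le\F A^2 .
\end{equation}
If $\delta<\nu$, then $\mathcal M$ is thus an inner product, and \eqref{m1} shows that $P$ is orthogonal for it. The purpose of this construction is visible in \eqref{m2}. By Lemma~\ref{geo}(ii), the nonconvexity of $\mathcal C_r$ acts only through $P_L$, and this component now has the small weight $\nu$.

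\begin{theorem}[Global convergence to the global minimizer]\label{thmA}
There is $c_1>0$ with the following property. Assume (a1)--(a3), and let $1<\alpha<2$ and $0<\gamma<\infty$ satisfy
\[
\Gamma:=(1+\gamma p)\Delta\le c_1(2-\alpha)^6 .
\]
Then the problem
\begin{equation}\label{reg}
\min_{X\in\mathcal C_r}\ \frac12\F{P(X-M)}^2+\frac{2-\alpha}{2\gamma}\F X^2
\end{equation}
has a unique global minimizer $M_\gamma$. For every $X^0$, the sequence $(U^t,V^t,X^t)$ converges R-linearly, and $U^t,V^t\to M_\gamma$. Moreover $\|M_\gamma-aM\|\le Ca\Gamma/\theta^6$, where $a=\gamma p/(\theta+\gamma p)$.
\end{theorem}

\begin{remark}
For fixed $\alpha,\kappa,\mu,r$, the theorem admits step-sizes up to order $\sqrt{n/p}\,\ell^{-5/2}$. There is no exceptional set of starting points, not even one of measure zero.
\end{remark}

\begin{proof}
Put $\bar V=aM$, $\bar N=\theta aW$ and $\bar Z=\bar V+\bar N$. Then $\bar Y:=\bar Z-\beta\bar V=\gamma(1-a)PM$, so these matrices form a constant solution of \eqref{recY}, and hence of \eqref{recZ}. Let $\tZ^t=Z^t-\bar Z$, and define $\tV^t$ and $\tN^t$ likewise. We proceed in four steps.

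\medskip\noindent\textbf{Step 1.} \emph{The rows and columns become small.}
By \eqref{rcb}, $\limsup\rc{Z^t}\le2\gamma\rc{PM}/\theta$. Since $\gamma p\le a(1+\gamma p)$, \eqref{s1} gives, for all large $t$,
\begin{equation}\label{flat}
\ell^{5/2}\sqrt{\mu r}\,\big(\rc{\tV^t}+\rc{\tN^t}\big)\le Ca\Gamma/\theta .
\end{equation}

\noindent\textbf{Step 2.} \emph{The merit function becomes small.}
Fix such a $t$ and drop the index. Put $v=\F\tV$, $x=\F{P_L\tV}$ and $y=\F{P_L^\perp\tV}$. We estimate $\theta\mathcal M(\tV,\tV)+2\mathcal M(\tN,\tV)$ by means of \eqref{m2}. By Lemma~\ref{geo}(ii), the terms that contain neither $\bar N$ nor $\mathcal K$ add up to at least
\[
\theta(\nu x^2+y^2)-2\nu xy\ge\tfrac\theta2(\nu x^2+y^2)\ge\tfrac18\theta^3v^2 .
\]
By Lemma~\ref{geo}(iv) and \eqref{s1},
\[
|\ip{\nu P_L\bar N+P_L^\perp\bar N}\tV|\le C\theta a\Delta v+C\Delta v^2 .
\]
For $A=\tV$ or $A=\tN$, Lemma~\ref{geo}(iv), (a1), \eqref{s2} and \eqref{flat} give
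\[
p^{-1}|\ip{\mathcal KA}\tV|\le\delta\F{P_L(P-p)A}\,v+C\Gamma v^2/\theta .
\]
Here $\F{P_L(P-p)\tV}\le v$. Since $P-p=(1-p)-P^\perp$, Lemma~\ref{geo}(ii) also gives
\[
\F{P_L(P-p)\tN}\le\F{P_LN}+\F{P_L\bar N}+\F{P^\perp\tN}\le v+C\theta a\Delta+\F{P^\perp\tN}.
\]
Altogether,
\[
\theta\mathcal M(\tV,\tV)+2\mathcal M(\tN,\tV)\ge\big(\tfrac18\theta^3-C\Gamma/\theta\big)v^2-C\Delta\F{P^\perp\tN}\,v-C\theta a\Delta v .
\]
Let $\mathcal M_t=\mathcal M(\tZ^t,\tZ^t)$. If $c_1$ is small, then $\delta\le\nu/2$. Lemma~\ref{energy}, \eqref{m3} and Young's inequality now yield
\begin{equation}\label{dec}
\mathcal M_t-\mathcal M_{t+1}\ge c\theta^3\Big(\F{\tV^t}^2+\frac{\F{\tN^t}^2}{1+\gamma}\Big)-\frac{Ca^2\Delta^2}\theta .
\end{equation}
The bracket is at least $\mathcal M_t/(2+2\gamma)$, so $\limsup\mathcal M_t\le C(1+\gamma)a^2\Delta^2/\theta^4$. We use \eqref{m3} for $\tZ^t$ and \eqref{dec} for $\tV^t$ to obtain
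\begin{equation}\label{fro}
\limsup\sqrt p\,\big(\F{\tZ^t}+\F{\tV^t}\big)\le Ca\Gamma/\theta^4 .
\end{equation}

\noindent\textbf{Step 3.} \emph{A spectral gap opens.}
The matrix $Y^t-\bar Y=\tZ^t-\beta\tV^{t-1}$ is supported on $\Omega$, and $\bar Y-\theta aM=\theta aW$. Thus \eqref{s3}, \eqref{flat} and \eqref{fro} give $\limsup\|Y^t-\theta aM\|\le Ca\Gamma/\theta^4$. From \eqref{fast} with $a_t=a$ and $b_t=\theta a$, we get
\[
\limsup\|N^t\|\le Ca\Gamma/\theta^5,\qquad\limsup\|V^t-aM\|\le Ca\Gamma/\theta^6 .
\]
If $c_1$ is small, it follows that $N^t$ is $(\theta/4)$-normal at $V^t$ for all large $t$.

\medskip\noindent\textbf{Step 4.} \emph{Convergence and optimality.}
Let $d_t=\F{Z^{t+1}-Z^t}^2$. For large $t$, Lemma~\ref{geo}(i) gives
\[
2\ip{N^{t+1}-N^t}{V^{t+1}-V^t}=-2\ip{N^{t+1}}{V^t}-2\ip{N^t}{V^{t+1}}\ge-\tfrac\theta2\F{V^{t+1}-V^t}^2 .
\]
Lemma~\ref{energy}, applied to the sequence and its shift, then shows that
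\[
d_t-d_{t+1}\ge\tfrac\theta2\F{V^{t+1}-V^t}^2+(1-s)\F{N^{t+1}-N^t}^2\ge\tfrac14\theta(1-s)d_t .
\]
Hence $(V^t,N^t)$ converges R-linearly to a pair $(V,N)$, and $N$ is $(\theta/4)$-normal at $V$. Since $X^{t+1}=V^t+sP(X^t-M)$ with $s<1$, the sequence $X^t$ also converges R-linearly, and $U^t\to V$ R-linearly.

In the limit, \eqref{recY} reads $\theta V+N=\gamma P(M-V)$. Let $\psi$ be $\gamma$ times the objective in \eqref{reg}. Then $\nabla\psi(V)=-N$, and $\psi$ is strongly convex with modulus $\theta$. For every $X\in\mathcal C_r$, Lemma~\ref{geo}(i) gives
\[
\psi(X)\ge\psi(V)-\ip NX+\tfrac\theta2\F{X-V}^2\ge\psi(V)+\tfrac{3\theta}8\F{X-V}^2 .
\]
So $V$ is the unique global minimizer.
\end{proof}

The regularization term disappears when $\gamma=\infty$. Then \eqref{rcb} no longer erases the starting point. For $\alpha<3/2$, however, no control of rows and columns is needed, and far fewer entries suffice.

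\begin{theorem}[Exact recovery from every starting point]\label{thmB}
Let $1<\alpha<3/2$ and $\gamma=\infty$. Assume (a1), and suppose that some $D=PD$ satisfies $P_TD=M$ and $\|D-M\|\le(3-2\alpha)/200$. Then, for every $X^0$, the sequence $X^t$ converges and $U^t,V^t\to M$. Moreover,
\[
\sum_{t\ge0}\F{V^t-M}^2\le\frac{200}{3-2\alpha}\,\Phi(Z^0-\beta M-\theta D),\qquad
\Phi(A):=\F{PA}^2+\beta^{-1}\F{P^\perp A}^2 .
\]
\end{theorem}

\begin{proof}
The matrices $\bar V=M$, $\bar N=\theta(D-M)$ and $\bar Z=\beta M+\theta D$ form a constant solution of \eqref{recZ}. Fix $t$, and put $E=V^t-M$, $\tN=N^t-\bar N$ and $\tZ=E+\tN$. Then $\tZ^+=Z^{t+1}-\bar Z$ equals $P\tN+\beta P^\perp E$. Using
\[
\beta^{-1}\F{P^\perp\tZ}^2\ge2\ip{P^\perp\tZ}E-\beta\F{P^\perp E}^2,
\]
we find
\[
\Phi(\tZ)-\Phi(\tZ^+)\ge\F E^2+(3-2\alpha)\F{P^\perp E}^2+2\ip{N^t}E-2\ip{\bar N}E .
\]
Let $x=\F{P_LE}$ and $y=\F{P_L^\perp E}$. Lemma~\ref{geo}(ii) gives $\ip{N^t}E\ge-xy$. Since $P_T\bar N=0$, Lemma~\ref{geo}(iv) gives $2\ip{\bar N}E\le\|D-M\|\F E^2$. Hence
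\[
\Phi(\tZ)-\Phi(\tZ^+)\ge(3-2\alpha)\big[(x-y)^2+\F{P^\perp E}^2\big]-\|D-M\|\F E^2 .
\]
By Lemma~\ref{samp} and $p\le1/4$,
\[
\F E/\sqrt2\le x+|x-y|\le\sqrt{5/16}\,\F E+\F{P^\perp E}+|x-y| .
\]
So the bracket is at least $\frac12\big(\sqrt{1/2}-\sqrt{5/16}\big)^2\F E^2\ge\F E^2/100$. Summing over $t$ proves the stated bound. In particular $V^t\to M$, and $U^{t+1}=PM+P^\perp V^t\to M$.

Finally, let $S^t=\sum_{k<t}(V^k-M)$. Lemma~\ref{geo}(iv) implies $\F{P_T^\perp V^k}\le\frac12\F{V^k-M}^2$, so $P_T^\perp S^t$ converges. Lemma~\ref{geo}(ii) implies $P_TZ^t\to M$, and \eqref{recZ} implies $P^\perp Z^t\to\beta P^\perp M$. Therefore $P_TPZ^t=P_TP(Z^0-S^t)$ converges. By (a1), the operator $P_TPP_T$ is invertible on $T$, so $S^t$ converges. Thus $X^t=P(X^0+S^t)+P^\perp V^{t-1}$, $t\ge1$, converges as well.
\end{proof}

We now treat the whole range $1<\alpha\le2$ with $\gamma=\infty$ and $X^0=0$. Define
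\begin{equation}\label{scalar}
a_{-1}=0,\quad a_0=\alpha p,\quad a_{t+1}=p+(1-p)(\alpha a_t-\beta a_{t-1}),\quad b_t=a_t-\beta a_{t-1},
\end{equation}
and
\[
\mathsf S=\begin{pmatrix}1-\alpha p&-\beta^2p\\1&\beta\end{pmatrix},\qquad
\chi(z)=\det(z-\mathsf S)=z^2-\alpha(1-p)z+\beta(1-p).
\]
Let $\rho$ be the largest modulus of a root of $\chi$. Put $m_t=\min\{1,p(t+1)\}$ and $\omega=1-\beta(1-p)$, so that $\max\{\theta,p\}\le\omega\le\theta+p$.

\begin{lemma}\label{lin}
Let $0<\tau\le1/2$ and $\lambda=\rho+\tau(1-\rho)$.
\begin{itemize}
\item[(i)] For $t\ge0$, we have $|1-a_t|\le(1-p)^{t/2}$, $a_t\ge m_t/5$ and $|b_t|\le3m_t$. Also $p/2\le1-\rho\le\min\{\sqrt p,\,2p/\omega\}$.
\item[(ii)] The matrix $Q=\sum_{k\ge0}\lambda^{-2k}(\mathsf S^k)^T\mathsf S^k$ satisfies $Q\succeq I$, $\ \mathsf S^TQ\mathsf S=\lambda^2(Q-I)$, and
\[
\max\{pQ_{11},|Q_{12}|,Q_{22}\}\le\Lambda:=C\tau^{-4}\omega^{-2}.
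\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\phi=\sqrt{1-p}$ and $f_t=(1-a_t)\phi^{-t}$. Then $f_{t+1}-\phi f_t=-\beta(f_{t-1}-\phi f_t)$. Therefore the quantity
\[
(f_t-\phi f_{t-1})^2+pf_{t-1}^2=(f_{t-1}-\phi f_t)^2+pf_t^2
\]
is nonincreasing. At $t=0$ it equals $\beta^2p^2+p(1-p)\le p$, so $|f_t|\le1$. For $t\ge1$ this gives $a_t\ge1-e^{-m_t/4}\ge m_t/5$, and $a_0\ge m_0$. The bound on $b_t$ follows from $|b_t|\le2$, $b_0\le2p$ and
\begin{equation}\label{recb}
b_{t+1}-b_t=p\big(\alpha(1-a_t)-\beta(1-a_{t-1})\big).
\end{equation}
The monotonicity above holds for all initial values, so $\rho\le\phi\le1-p/2$. If $\rho'$ is the modulus of the other root, then $p=\chi(1)\ge(1-\rho)(1-\rho')$ and $\rho'\le\min\{\rho,\sqrt{1-\omega}\}$. This gives the upper bounds on $1-\rho$.

(ii) The first two claims are immediate. Let $\operatorname{av}$ denote the mean over $\zeta$ in the unit circle, and put $z=\lambda\zeta$. Parseval's identity gives
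\[
Q=\lambda^2\operatorname{av}\frac{\operatorname{Re}(\mathsf A^*\mathsf A)}{|\chi(z)|^2},\qquad
\mathsf A=\begin{pmatrix}z-\beta&-\beta^2p\\1&z-1+\alpha p\end{pmatrix}.
\]
We have $1-\operatorname{Re}z=1-\lambda+\frac\lambda2|\zeta-1|^2$. By (i), the entries $(1,2)$ and $(2,2)$ of $\operatorname{Re}(\mathsf A^*\mathsf A)$ thus have modulus at most $C(|\zeta-1|^2+p/\omega)$. The entry $(1,1)$ is at most $C$. Each root $\xi$ of $\chi$ satisfies $|\zeta-\xi|\le|z-\xi|+1-\lambda\le|z-\xi|/\tau$, so $|\chi(z)|\ge\tau^2|\chi(\zeta)|$. The claim now follows from the residue formulas
\[
\operatorname{av}\frac1{|\chi(\zeta)|^2}=\frac{2-\omega}{\omega p\,\chi(-1)},\qquad
\operatorname{av}\frac{|\zeta-1|^2}{|\chi(\zeta)|^2}=\frac2{\omega\,\chi(-1)},
\]
in which $\chi(-1)\ge1$.
\end{proof}

\begin{theorem}[Exact recovery at the sharp linear rate]\label{thmC}
There is $c_2>0$ with the following property. Assume (a1)--(a3). Let $1<\alpha\le2$, $\gamma=\infty$, $X^0=0$ and $0<\tau\le1/2$, and suppose that $\Delta\le c_2\tau^4\omega^5$. Then, for all $t\ge0$,
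\begin{align}
\|V^t-a_tM\|&\le C\Delta/\omega^3,\label{track}\\
\F{V^t-M}&\le\frac C{\tau^2\omega\sqrt p}\,\big(\rho+\tau(1-\rho)\big)^t\,\F M .\label{rate}
\end{align}
\end{theorem}

\begin{remark}\label{sharp}
The matrix $V^t-a_tM$ has rank at most $2r$. So \eqref{track} shows that $\F{V^t-M}/\F M=|1-a_t|+O(\Delta/\omega^3)$, uniformly in $t$. Since $\chi(1-\alpha p)=\beta^2p\ne0$, we have $\limsup|1-a_t|^{1/t}=\rho$. Hence, for fixed $\alpha$ and $p$, no bound $C'\lambda'^t$ on the relative error with $\lambda'<\rho$ can hold uniformly as $\Delta\to0$. The rate is sharp in this sense.
\end{remark}

\begin{proof}
Let $\lambda$ and $\Lambda$ be as in Lemma~\ref{lin}. Put $K=\lceil40\ell/p\rceil+1$ and $\eta=C_1\Delta/\omega^3$. The constants $C$ below do not depend on $C_1$. We first take $C_1$ large, and then take $c_2$ so small that $\eta\Lambda$ and $\eta/\omega$ are as small as needed. We prove by induction that
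\begin{equation}\label{hyp}
\|Z^t-a_tM\|\le\eta m_t,\qquad\sqrt{\mu r}\,\rc{Z^t}\le\eta .
\end{equation}
If \eqref{hyp} holds at time $t$, then $\|N^t\|$ and $\|P_L^\perp V^t\|$ are at most $\eta m_t$ by \eqref{fast}, while $\sigma_r(V^t)\ge m_t/10$. So $N^t$ is $10\eta$-normal at $V^t$, and \eqref{track} holds. Lemma~\ref{geo}(ii),(iii) then gives
\begin{equation}\label{curv}
\F{P_TN^t}+\F{P_T^\perp V^t}\le30\eta\F{V^t-aM}\qquad\text{for all }a\in\mathbb R .
\end{equation}

\noindent\textbf{Step 1.} \emph{If $t\le K$ and \eqref{hyp} holds at all earlier times, then it holds at time $t$ with $\eta/2$ in place of $\eta$.}

Since $Z^0=\alpha PM$, \eqref{rcb} gives $\rc{Z^k}\le(k+2)\rc{PM}$. Hence, by \eqref{s1},
\begin{equation}\label{flat2}
\ell^{3/2}\sqrt{\mu r}\,\rc{Z^k}\le C\Delta m_k\qquad(k\le K).
\end{equation}
This proves the second bound. For the first, put $\bar V^k=a_kM$, $\bar N^k=b_kW$ and $\bar Z^k=\bar V^k+\bar N^k$. Then $\bar Y^k:=\bar Z^k-\beta\bar V^{k-1}=b_kPM/p$. By \eqref{recb}, these matrices solve \eqref{recY}, and $\bar Z^0=Z^0$. Let $\tZ^k,\tV^k,\tN^k$ denote the differences from this solution, and let $k<t$.

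The first two terms on the right in Lemma~\ref{energy} add up to at least
\[
\max\{\theta\F{\tV^k}^2,\F{P\tV^k}^2\}\ge\tfrac\omega8\F{\tV^k}^2 .
\]
This is clear if $\theta\ge p$. If $\theta<p$, then $\omega\le2p$, and (a1) and \eqref{curv} give $\F{P\tV^k}\ge\frac12\sqrt p\,\F{\tV^k}$. Next, Lemma~\ref{geo}(i),(iv) and \eqref{s1} give
\[
|\ip{\tN^k}{\tV^k}|=|\ip{N^k}{a_kM}+b_k\ip W{\tV^k}|\le C\eta\F{\tV^k}^2+Cm_k\Delta\ell^{-1}\F{\tV^k}.
\]
It follows that
\[
\F{\tZ^{k+1}}^2+\tfrac\omega{16}\F{\tV^k}^2\le\F{\tZ^k}^2+Cm_k^2\Delta^2/(\omega\ell^2).
\]
We sum these inequalities, using $\tZ^0=0$, $K\le C\ell/p$ and the monotonicity of $m_k$, to get
\begin{equation}\label{fro2}
\F{\tZ^k}+\F{\tV^{k-1}}\le\frac{Cm_k\Delta}{\omega\sqrt p}\qquad(k\le t).
\end{equation}
If $\theta<p$, then $\|Z^t-a_tM\|\le\F{\tZ^t}+|b_t|\|W\|\le Cm_t\Delta/\omega^{3/2}$, which suffices.

If $\theta\ge p$, we apply \eqref{s3} to $Y^k-\bar Y^k=\tZ^k-\beta\tV^{k-1}$. By \eqref{flat2}, \eqref{fro2} and \eqref{s1}, we obtain $\|Y^k-b_kM\|\le Cm_t\Delta/\omega$ for all $k\le t$. Since $\theta\ge\omega/2$, \eqref{fast} yields $\|Z^t-a_tM\|\le Cm_t\Delta/\omega^3$, which also suffices.

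\medskip\noindent\textbf{Step 2.} \emph{If \eqref{hyp} holds up to time $t$, then so does \eqref{rate}.}

For $k\le t$, put
\[
E^k=V^k-M,\quad J^k=\alpha E^k-\beta E^{k-1},\quad A^k=P_TY^k-\theta M,\quad w^k=(A^k,P_TE^{k-1}),
\]
and let $|w^k|$ be the Euclidean norm of this pair. The definition of $Y^k$ and \eqref{recY} give
\[
P_TE^k=A^k+\beta P_TE^{k-1}-P_TN^k,\qquad A^{k+1}=A^k-P_TPJ^k .
\]
With \eqref{curv} and $E^{-1}=-M\in T$, the first identity implies $\F{E^k}+\F{E^{k-1}}\le C|w^k|$. The two identities can be written as $w^{k+1}=\mathsf Sw^k-(F_1+F_2,\,P_TN^k)$, where
\[
F_1=P_T(P-p)P_TJ^k-\alpha pP_TN^k,\qquad F_2=P_TPP_T^\perp J^k .
\]
By (a1), Lemma~\ref{samp} and \eqref{curv},
\[
\F{P_TN^k}\le C\eta|w^k|,\qquad\F{F_1}\le C\eta p|w^k|,\qquad\F{F_2}\le C\eta\sqrt p\,|w^k| .
\]
The bound on $F_2$ has only the factor $\sqrt p$, so we need a better estimate in the direction of $A^k$. By \eqref{hyp}, we have $\sqrt{\mu r}\,\rc{Y^k}\le2\eta$ and $\|Y^k\|\le C\kappa$. Thus \eqref{s1} and \eqref{s2} give $\|(P-p)A^k\|\le C\eta p$. By Lemma~\ref{geo}(iv),
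\[
|\ip{A^k}{F_2}|=|\ip{(P-p)A^k}{P_T^\perp J^k}|\le C\eta p|w^k|^2 .
\]
The first component of $\mathsf Sw^k$ differs from $A^k$ by at most $Cp|w^k|$. So its inner product with $F_1+F_2$ also has modulus at most $C\eta p|w^k|^2$.

Now let $\mathcal Q(w)=\sum_{i,j}Q_{ij}\ip{w_i}{w_j}$. Expanding $\mathcal Q(w^{k+1})$ and using Lemma~\ref{lin}(ii), we find
\[
\mathcal Q(w^{k+1})\le\lambda^2\mathcal Q(w^k)-(\lambda^2-C\eta\Lambda)|w^k|^2\le\lambda^2\mathcal Q(w^k),
\]
because $\lambda\ge1-\sqrt p\ge1/2$. Since $|w^k|^2\le\mathcal Q(w^k)$ and $\mathcal Q(w^0)\le C\Lambda\F M^2/p$, this proves \eqref{rate}.

\medskip\noindent\textbf{Step 3.} \emph{If $t>K$ and \eqref{hyp} holds at all earlier times, then it holds at time $t$.}

By \eqref{recZ}, $Z^{k+1}-Z^k=-PE^k+\beta P^\perp(E^k-E^{k-1})$. Step 2 therefore gives
\[
\F{Z^t-Z^K}\le C\sqrt{\Lambda/p}\;\F M\,\frac{\lambda^{K-1}}{1-\lambda}.
\]
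Here $1-\lambda\ge p/4$, so $\lambda^{K-1}\le n^{-10}$. Also $p\ge1/n$, $\Lambda\le1/\Delta\le\sqrt n$ and $\F M\le\Delta\sqrt n$. The right side is thus at most $C\Delta/n$. By Lemma~\ref{lin}(i), so is $\kappa|a_t-a_K|$. Since $m_t=1$ and $\mu r\le n$, Step 1 at time $K$ gives \eqref{hyp} at time $t$. This completes the induction.
\end{proof}

\section{Applications}\label{sec4}

\subsection{Completion from random entries}

Fix $M$, and let each index belong to $\Omega$ independently with probability $p\le1/4$.

\begin{proposition}\label{random}
If $np\ge C\mu r\ell^2$, then Assumption~\ref{ass} holds with probability at least $1-n^{-10}$.
\end{proposition}

\begin{proof}
Each event below fails with probability at most $n^{-20}$ when the constants are large enough.

1. Condition (a1) is \cite[Theorem 4.1]{CR}. Condition (a2) is \cite[Theorem 5.2]{LR}, applied to the bipartite graph of $\Omega$.

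2. A binomial variable exceeds $u$ with probability at most $2^{-u}$ when $u$ is at least six times its mean. At most $n^{2k}$ pairs of nonempty sets have $\max\{|I|,|J|\}=k$. A union bound gives (a3).

3. For (a4), we use the golfing scheme of Gross \cite{Gr} with the estimates of Chen \cite{Ch}; compare \cite{BLWZ}. Write $\Omega$ as a union of $k=\lceil3\log_2n\rceil$ independent Bernoulli samples $\Omega_i$ of density $q\ge p/k\ge C\mu r\ell/n$. Put
\[
\mathcal R_i=q^{-1}P_{\Omega_i},\qquad F_0=M,\qquad F_i=F_{i-1}-P_T\mathcal R_iF_{i-1}.
\]
The matrix $F_{i-1}$ lies in $T$ and is independent of $\Omega_i$. Let $\|\cdot\|_\infty$ denote the largest modulus of an entry. The lemmas of \cite[Section 5]{Ch} give
\begin{gather*}
\F{F_i}\le\tfrac12\F{F_{i-1}},\qquad\|F_i\|_\infty\le\tfrac12\|F_{i-1}\|_\infty,\\
\rc{F_i}\le\tfrac12\rc{F_{i-1}}+\tfrac12\sqrt{n/(\mu r)}\,\|F_{i-1}\|_\infty,\\
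\|(\mathcal R_i-I)F_{i-1}\|\le C(\ell/q)\|F_{i-1}\|_\infty+C\sqrt{\ell/q}\,\rc{F_{i-1}} .
\end{gather*}
Let $h_i=\rc{F_i}+2\sqrt{n/(\mu r)}\,\|F_i\|_\infty$. Then $h_0\le3\kappa\sqrt{\mu r/n}$ and $h_i\le\frac34h_{i-1}$. The matrix $D'=\sum_i\mathcal R_iF_{i-1}$ is supported on $\Omega$ and satisfies $P_TD'=M-F_k$. Moreover,
\[
\|P_T^\perp D'\|\le C\sqrt{\ell/q}\,\sum_ih_{i-1}\le C\kappa\ell\sqrt{\mu r/(np)} .
\]
Take $D=D'+P(P_TPP_T)^{-1}F_k$, with the inverse taken on $T$. By (a1), the added term has Frobenius norm at most $Cn^{-3}\kappa\sqrt{r/p}$. So (a4) holds.
\end{proof}

\begin{corollary}
Each of the following holds with probability at least $1-n^{-10}$.
\begin{itemize}
\item[(i)] If $1<\alpha<2$ and $np\ge C(2-\alpha)^{-12}(1+\gamma p)^2\kappa^2\mu^2r^2\ell^5$, then $V^t$ converges R-linearly to the unique global minimizer of \eqref{reg}, simultaneously for all $X^0$.
\item[(ii)] If $1<\alpha<3/2$, $\gamma=\infty$ and $np\ge C(3-2\alpha)^{-2}\kappa^2\mu r\ell^2$, then $V^t\to M$, simultaneously for all $X^0$.
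\item[(iii)] If $1<\alpha\le2$, $\gamma=\infty$, $X^0=0$, $0<\tau\le1/2$ and $np\ge C\tau^{-8}\omega^{-10}\kappa^2\mu^2r^2\ell^5$, then \eqref{track} and \eqref{rate} hold.
\end{itemize}
\end{corollary}

The sample size in (ii) cannot be reduced by more than logarithmic factors, whatever the starting point.

\begin{proposition}\label{lower}
Let $1<\alpha<2$, $\gamma=\infty$ and $p<\theta^2\rc M^2/8$. With probability at least $1/2$, no starting point gives $V^t\to M$.
\end{proposition}

\begin{proof}
By symmetry, we may assume that a column $m$ of $M$ has norm $\rc M$. Write $Pm$ for its observed part. By Markov's inequality, $\|Pm\|^2\le2p\|m\|^2$ with probability at least $1/2$. Suppose that this holds and that $V^t\to M$.

Since $\|N^t\|\le\sigma_r(V^t)$, the sequence $N^t$ has a cluster point $N$. It is $1$-normal at $M$, and \eqref{recZ} gives $P^\perp N=-\theta P^\perp M$. The column $w$ of $N$ that corresponds to $m$ satisfies $w\perp m$ and $\|w\|\le1$. Therefore
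\[
\tfrac\theta2\|m\|^2\le\theta\|P^\perp m\|^2=\ip w{Pm}\le\sqrt{2p}\,\|m\|,
\]
which contradicts the bound on $p$.
\end{proof}

For example, suppose that $r\ge2$, that $r-1$ singular values equal $\kappa$, and that some row of $R$ has all entries of modulus $\sqrt{\mu/n}$. Then $\rc M^2\ge\kappa^2\mu r/(2n)$, so recovery needs $np\ge\theta^2\kappa^2\mu r/16$.

\subsection{The choice of the parameter}

The discriminant of $\chi$ is nonpositive exactly when $\alpha\ge\alpha_*:=2/(1+\sqrt p)$. In this range,
\[
\rho=\sqrt{(\alpha-1)(1-p)} .
\]
Thus DR has the rate $\sqrt{1-p}$. The choice $\alpha_*$ has the rate $1-\sqrt p$, which is the best possible by Lemma~\ref{lin}(i). For a fixed small $p$ and large $n$, the parameter therefore reduces the number of iterations per digit of accuracy by a factor of about $2/\sqrt p$. Rates of this type are known for convex problems, namely for two subspaces \cite{AC2} and, locally, for regularized basis pursuit \cite{DZ}. Theorem~\ref{thmC} shows that they govern the nonconvex iteration from its first step.

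Table~\ref{tab} compares $\log(10^{-4})/\log\rho$ with the iteration counts reported in \cite{BZ} for Method 2, with $p=0.08$, $r=10$ and tolerance $10^{-4}$. Nothing is fitted. The comparison is only an illustration: our constants do not cover these sizes, and those runs start with $\gamma\approx10^5$ and use a heuristic that may decrease it.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$\alpha$&$\rho$&$n=3000$&$n=5000$&$n=8000$&$n=10000$&$\log(10^{-4})/\log\rho$\\
\midrule
1.9&0.910&104&101&99&98&97.6\\
1.8&0.858&64&62&61&60&60.1\\
1.7&0.802&52&44&43&43&41.9\\
\bottomrule
\end{tabular}
\caption{Iteration counts from \cite{BZ} and the counts given by the rate $\rho$.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sec5}

We have shown that PDR splitting with a hard rank constraint is a global method for matrix completion. With large finite steps, it finds the global minimizer of its regularized objective from every starting point. With infinite steps, it recovers the matrix exactly, from every starting point if $\alpha<3/2$ and from the origin for all $\alpha\in(1,2]$, at the sample sizes stated above.

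Several questions remain open. We do not know whether every starting point works when $\gamma=\infty$ and $\alpha\ge3/2$. Theorem~\ref{thmB} gives square summable errors but no linear rate, and our linear rates need a sample size quadratic in $r$. The powers of $\theta$, $\omega$ and $\log n$ have not been optimized. Finally, we have not treated the variant in \cite{BZ} that subtracts the regularization term from $g$.

\end{document}
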